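# Pivot Magmas: Linear Infinite Countermodels and the Density One-Half of Austin Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Austin law is a magma identity that has a nontrivial model but no nontrivial finite one. At small orders these laws are rare: at most 130 of the 57,882 laws of order five can be Austin. We prove that the proportion of Austin laws among all laws of order $n$, counted up to renaming of variables, tends to $1/2$. The proportion equivalent to $x\simeq y$ tends to $0$, and almost every law defines a variety that is not generated by its finite members. For two independent uniform laws of order $n$, the first implies the second with probability tending to $0$, but implies it over finite magmas with probability at least $9/16-o(1)$.

We also find a sharp threshold. Fix $\varepsilon>0$ and let $x\simeq t$ be a uniform law of order $n$ over $k$ variables. With probability tending to one, it has a nontrivial model if $k\le(2-\varepsilon)n/\ln n$ and has none if $k\ge(2+\varepsilon)n/\ln n$. The infinite models are vector spaces over $\mathbb F_2$ with a linear operation, obtained from a finite syntactic criterion. The density and threshold results are asymptotic and decide no law of small order.

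## 1 Introduction

An identity in one binary operation can be consistent although no finite multiplication table with more than one element satisfies it. Such identities are named after Austin [2,3]. None has order less than five [11]. Among the 57,882 laws of order five, the Equational Theories Project (ETP) left ten known examples and 120 undecided cases [7].

Recent work decides such cases one at a time. Saturation and completion supply some models [10,14]. Zhao, Wu, Yang, and Miao [15] introduced trace-tree magmas, with which they classified 28 further order-five laws and certified infinite models for 636 laws in all. They propose replacing their search by a syntactic theorem that covers a class of identities. Their results also raise a broader question. Are Austin laws isolated accidents, or does a typical long law admit an infinite model of a uniform kind?

The small-order data suggest the former. Of the 4,694 laws of order at most four, 1,496 are equivalent to the singleton law $x\simeq y$. About 37% of the 22 million implications between them are true, and at most 822 more become true over finite magmas [6]. The ALPS benchmark grows its instances from known Austin laws because random sampling produces too few suitable ones [14].

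We show that this picture reverses at large order. Asymptotically half of all laws have a product on each side. These hold in every magma with constant multiplication, so they cannot be Austin. **Almost every law in the other half is an Austin law.**

Our models have the form
$$y\diamond z=ay+bz,$$
where $a$ and $b$ are linear operators on a space spanned by words. Each variable of a law imposes one relation on $a$ and $b$. These relations overlap heavily, so a fixed choice of leading terms does not in general give a confluent rewriting system. We instead give a relation two possible leading terms, called *pivots*, and choose between them according to the word on which the relation acts. This removes the overlaps. A rank argument then proves termination, even though rewriting can lengthen words.

The contributions are:

1. a finite syntactic condition under which a law has a nontrivial linear model (Theorem 1);
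2. a sharp threshold at $2n/\ln n$ variables for the consistency of a random law $x\simeq t$ of order $n$, together with a proof that such a law is almost always Austin when the number of variables lies between $(1+\varepsilon)n/\ln n$ and $(2-\varepsilon)n/\ln n$ (Theorem 2);
3. the limiting densities of Austin laws, of laws equivalent to $x\simeq y$, and of true implications, which are $1/2$, $0$, and $0$ (Theorem 3).

Section 2 sets up notation, and Section 3 constructs the models. Section 4 describes a random law, and Section 5 builds a model from that description. Section 6 proves the collapse results. Section 7 assembles the classification.

## 2 Problem setting

### 2.1 Laws and Austin laws

A *law* is a formal equality $s\simeq t$ between terms in variables and a binary operation $\diamond$. Its *order* is the number of occurrences of $\diamond$. It is a *tautology* if $s$ and $t$ are the same term. We write $E\models F$ if every model of $E$ satisfies $F$, and $E\models_{\rm fin}F$ if every finite model does. Magmas are nonempty. As in ETP, $\mathrm{E2}$ denotes $x\simeq y$.

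**Definition 1.** A law $E$ is an *Austin law* if $E\models_{\rm fin}\mathrm{E2}$ and $E\not\models\mathrm{E2}$.

We always name the sides so that $s$ has no more leaves than $t$. We say that $s$ is *constant* in a magma if it takes a single value there. When $s$ is a variable, this says that the magma is trivial.

### 2.2 Random laws

All trees are rooted and ordered, and every internal node has two children. The *shape* of a law of order $n$ is the tree with $N=n+2$ leaves whose two root subtrees are the sides of the law. We use two distributions.

- The law $E_{n,k}$ has a uniform shape, and its leaves receive independent uniform labels from a set of $k$ variables.
- The law $E_n$ is uniform among laws of order $n$ up to renaming. Equivalently, it has a uniform shape and an independent uniform partition of its leaves into variables.

ETP also identifies $s\simeq t$ with $t\simeq s$ and discards tautologies. The identification is two-to-one except when the sides have the same shape, which has probability $o(1)$ by Lemma 3 below. Our limits therefore hold under ETP's convention as well.

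An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

### 2.3 Addresses and linear magmas

We identify a node of a term with its *address*. This is the word over $\{a,b\}$ that records the path from the root, with $a$ for left and $b$ for right. The empty word is $1$, and $w[j]$ denotes the prefix of $w$ of length $j$. Two words are *comparable* if one is a prefix of the other.

Let $A=\mathbb F_2\langle a,b\rangle$ be the free associative algebra. We identify a finite set of words with its sum in $A$. Every left $A$-module $V$ is a magma under $y\diamond z=ay+bz$. These are the linear magmas of [6].

Let $t_v$ be the sum of the addresses of the leaves of $t$ labelled $v$. Under a valuation $\sigma$, the term $t$ has value $\sum_v t_v\,\sigma(v)$. Hence $V$ satisfies $s\simeq t$ exactly when every *coefficient*
$$P_v=s_v+t_v$$
annihilates $V$.

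## 3 A presentation language for linear magmas

### 3.1 Pivot presentations

Fix an integer $L\ge1$. A finite prefix-closed set $T$ of words is *$L$-rigid* if no word of length $L$ is a suffix of two different members of $T$. Rigidity has the following consequence:
$$fp\in T,\quad |p|\ge L,\quad p[L]\in T\quad\Longrightarrow\quad f=1. \tag{1}$$
Indeed, $p[L]$ and $f\,p[L]$ are then members of $T$ with the same suffix of length $L$.

**Definition 2 (Pivot presentation).** Let $T$ be $L$-rigid. A *pivot presentation* over $T$ is a finite family of *relations* $B_i\subseteq T$. Each has a set of *pivots* $Q_i\subseteq B_i$ and an integer *rank* $\rho_i\in[0,L]$, subject to three conditions.

- **(P1)** Every pivot has length at least $6L$.
- **(P2)** Every relation is of one of two kinds.
  - A *two-pivot* relation has exactly two pivots, one ending in $a$ and one in $b$.
  - A *monomial* relation has $B_i=Q_i=\{q\}$. No nonempty proper suffix of $q$ is a prefix of a pivot, and $q$ is not a prefix of any word of another relation.
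- **(P3)** If $u\in B_i$ and $q\in Q_j$ are comparable, $(i,u)\ne(j,q)$, and $|u|<|q|+L$, then
$$|u|-\rho_i<|q|-\rho_j.$$

Fix such a presentation for the rest of this section.

### 3.2 Pivot selection and rewriting

If $|e|\ge L$ and $p\,e[L]\in T$, we call $p$ the *origin* of $e$. By rigidity, a word has at most one origin.

For each relation $B_i$ and each word $e$ we select a pivot $q_i(e)\in Q_i$. A monomial relation leaves no choice. For a two-pivot relation, if $e$ has a nonempty origin, select the pivot whose last letter differs from that of the origin. Otherwise select the pivot ending in $a$. Thus, for a two-pivot relation,
$$\text{no nonempty suffix of }q_i(e)\text{, including }q_i(e)\text{ itself, is the origin of }e. \tag{2}$$

A *redex* is a word of the form $q_i(e)\,e$. A word is *normal* if none of its suffixes is a redex. Suffixes of normal words are normal, as are all words with no pivot as a factor.

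A *marker* is a member of $T$ of length $2L$. Every pivot begins with a marker. Let $\alpha(e)$ be the number of letters of $e$ before its first occurrence of a marker, with $\alpha(e)=|e|$ if there is none. Clearly $\alpha(fe)\le|f|+\alpha(e)$.

**Lemma 1 (Absence of overlaps).** Let $q=q_i(e)$.

1. If $p$ is a nonempty proper suffix of $q$, then $pe$ is not a redex. If $B_i$ is a two-pivot relation, then moreover $\alpha(pe)=|p|+\alpha(e)$.
2. If $qe=q_j(e')e'$, then $j=i$ and $e'=e$.

*Proof.* For the first part, suppose that $pe$ begins with a marker. By (1) we have $|p|<L$. Then $p\,e[L]$ is a prefix of the marker, so $p$ is the origin of $e$. For a two-pivot relation this contradicts (2). Hence no marker starts inside $q$ after its first letter, which gives both claims.

For a monomial relation, suppose that $pe$ begins with a pivot. Again $|p|<L$, so $p$ is a prefix of that pivot, contrary to (P2).

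For the second part, put $q'=q_j(e')$ and suppose that $(i,q)\ne(j,q')$. By symmetry, assume that $q$ is a prefix of $q'$. By (P2), $B_i$ is not monomial. If $|q'|\ge|q|+L$, then $q$ is the origin of $e$, contrary to (2). Otherwise (P3) applies in both directions. It gives both $|q|-\rho_i<|q'|-\rho_j$ and the reverse inequality. ∎

By Lemma 1, a word that is not normal has a unique expression $f\,q_i(e)\,e$ with $e$ normal. Here $q_i(e)e$ is its shortest redex suffix. The *successors* of the word are
$$f\,u\,e,\qquad u\in B_i\setminus\{q_i(e)\}.$$
There are none when $B_i$ is monomial, and normal words have none. The *descendants* of a word are obtained by taking successors zero or more times. A word *terminates* if it starts no infinite chain of successors.

If $w$ is not normal, the successors of $fw$ are the words $fw'$ with $w'$ a successor of $w$. This gives the following composition principle.

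**(C)** Suppose that $w$ terminates and that $fe$ terminates for every normal descendant $e$ of $w$. Then $fw$ terminates, and its normal descendants are those of the words $fe$.

### 3.3 Termination by rank descent

**Lemma 2 (Termination).** Every word terminates.

*Proof.* We prove the following claim by induction on $\mu$.

> If $e$ is normal and $\mu=\alpha(e)+\rho_i$, then $q_i(e)e$ terminates, and its normal descendants satisfy $\alpha\le\mu+2L$.

The lemma follows from the claim by (C) and induction on length. Indeed, a letter followed by a normal word is either normal or a redex $q_i(e)e$ with $e$ normal.

Fix $i$, $e$, and $u\in B_i\setminus\{q_i(e)\}$. Call a pair $(u',e')$ *admissible* if $u'$ is a prefix of $u$, the word $e'$ is normal, and
$$(u',e')=(u,e)\qquad\text{or}\qquad\alpha(e')\le\alpha(e)-2L.$$
By an inner induction on $|u'|$, we show that $u'e'$ terminates and that its normal descendants satisfy $\alpha\le\mu+2L$. The pair $(u,e)$ then gives the claim.

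Suppose first that $u'e'$ is normal. If $|u'|\ge2L$, then $u'$ begins with a marker and $\alpha(u'e')=0$. Otherwise $\alpha(u'e')\le2L+\alpha(e')\le\mu+2L$.

Now suppose that $u'e'$ is not normal. Write $u'=fp$, where
$$pe'=qe'',\qquad q=q_j(e''),$$
is its shortest redex suffix. The word $p$ is nonempty and $e''$ is normal. If $B_j$ is monomial, there are no successors and we are done. Otherwise put $\mu'=\alpha(e'')+\rho_j$.

*Case 1: $|p|<L$.* Write $q=pg$, so that $e'=ge''$ and $|g|>5L$. Lemma 1 gives $\alpha(e'')=\alpha(e')-|g|$. Hence $\mu'<\alpha(e)-4L$. By the outer induction, $pe'$ terminates, and each normal descendant $e^*$ satisfies $\alpha(e^*)\le\alpha(e)-2L$. Thus $(f,e^*)$ is admissible. The inner induction and (C) finish this case.

*Case 2: $|p|\ge L$.* By (1) we have $f=1$, so $u'e'=qe''$ and $u'$ is comparable with $q$. If $|u'|\ge|q|+L$, then $q$ is the origin of $e''$, contrary to (2). Hence $|u'|<|q|+L$. We also have
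$$\alpha(e'')\le\alpha(e')+|u'|-|q|.$$
This follows from the bound $\alpha(ge')\le|g|+\alpha(e')$ when $u'=qg$, and from Lemma 1 when $|u'|<|q|$.

If $\alpha(e')\le\alpha(e)-2L$, these inequalities give $\mu'<\alpha(e)\le\mu$. If $(u',e')=(u,e)$, then $(i,u)\ne(j,q)$, since otherwise $e''=e$ and $u=q_i(e)$. In that case (P3) gives
$$\mu'\le\alpha(e)+|u|-|q|+\rho_j<\alpha(e)+\rho_i=\mu.$$
Either way, the outer induction applies to $qe''=u'e'$. ∎

### 3.4 The pivot magma

**Theorem 1 (Soundness of pivot presentations).** For every pivot presentation, the $\mathbb F_2$-span $V$ of the normal words is a left $A$-module with the following properties.

1. The magma $V$ satisfies every law whose coefficients lie in the ideal generated by the relations.
2. It refutes every nontautological law none of whose leaf addresses has a pivot as a factor. In particular, it is nontrivial.

We call $V$ the *pivot magma* of the presentation.

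*Proof.* Define a linear map $\nu:A\to V$ as follows. If $w$ is normal, put $\nu(w)=w$. Otherwise let $\nu(w)$ be the sum of $\nu(w')$ over the successors $w'$ of $w$. Lemma 2 justifies this recursion.

Induction along successors gives $\nu(fw)=\nu(f\,\nu(w))$ for all words $f$ and $w$. Therefore $f\cdot y=\nu(fy)$ defines a left module structure on $V$.

If $e$ is normal, then
$$\nu(q_i(e)e)=\sum_{u\in B_i\setminus\{q_i(e)\}}\nu(ue),$$
so $B_i\cdot e=0$. The annihilator of $V$ is a two-sided ideal, which proves the first statement.

A term is determined by its labelled leaf addresses. Hence a nontautological law has a nonzero coefficient $P_v$. Under the hypothesis of the second statement, all words of $P_v$ are normal. Then $P_v\cdot1=P_v\ne0$. ∎

## 4 Mathematical structure of a random law

From now on put
$$L=\lceil3\log_2n\rceil,\qquad m=\lceil2\log_2L\rceil,\qquad H=L^4.$$

We use standard Catalan counts [8]. The number $c_r$ of trees with $r$ leaves satisfies $c_r=\Theta(4^rr^{-3/2})$ and $c_{r+1}\le4c_r$. The number of ordered forests of $j$ trees with $y$ leaves in total is
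$$\frac{j}{2y-j}\binom{2y-j}{y}=O\bigl(j\,2^{-j}4^y\,y^{-3/2}\bigr). \tag{3}$$

### 4.1 The heavy path

The *heavy path* of a tree starts at the root and always moves to the child with more leaves, going left in a tie. The subtree at the other child is the *side tree* of that step.

**Lemma 3 (Side trees).** Consider a uniform tree of any size.

1. The first $D$ side trees contain at least $Y$ leaves in total with probability $O(D/\sqrt Y)$.
2. Condition on the earlier steps, and suppose that the current subtree has $r$ leaves. A prescribed tree with $i<r/2$ leaves is the next side tree, on a prescribed side, with probability at least $4^{-i}$.

*Proof.* Given the earlier steps, the current subtree is uniform among trees of its size $r$. The probability in the second part is $c_{r-i}/c_r\ge4^{-i}$.

The next side tree has $i\le r/2$ leaves with probability at most $2c_ic_{r-i}/c_r=O(i^{-3/2})$. Its size, truncated at $Y$, therefore has expectation $O(\sqrt Y)$. Apply Markov's inequality to the sum of the truncated sizes. ∎

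### 4.2 The shape

Let $\pi$ be the node at depth $2H$ on the heavy path of $t$. Leaves of $t$ below $\pi$ are *deep*. All other leaves, including those of $s$, are *shallow*. Two distinct leaves of $t$ are *close* if their distance in $t$ is at most $2H$. For a deep leaf $\ell$, let $\Delta(\ell)$ be the set of leaves below its $H$-th ancestor.

**Lemma 4 (Typical shapes).** W.h.p. the node $\pi$ exists and the following statements hold.

- **(S1)** The side $s$ has fewer than $L$ leaves, and there are at most $L+H^3$ shallow leaves. The first $H$ side trees of $t$ include a single leaf on the left and a single leaf on the right.
- **(S2)** The set $T$ of all addresses of nodes of $s$ and $t$ is $L$-rigid.
- **(S3)** The word $\pi[L]$ contains neither $a^m$ nor $b^m$. The last $H$ letters of every deep leaf contain both.
- **(S4)** Every leaf of $t$ is close to at most $n^{o(1)}$ leaves.
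- **(S5)** For any fixed word $g$, the number of deep leaves ending in $g$ is $(2^{-|g|}+o(1))n$.
- **(S6)** $\sum_{\ell\text{ deep}}|\Delta(\ell)|^{1/2}\le n^{1+o(1)}$.

*Proof.* Apply Lemma 3 to the whole shape with $(D,Y)=(1,L)$, and then to $t$ with $(D,Y)=(2H,H^3)$. This gives the existence of $\pi$ and the size bounds in (S1). The second part of that lemma gives the two single leaves. From now on, condition on the number $r=n-O(L)$ of leaves of $t$.

*Subtree counts.* Let $\tau$ be a tree with $i$ leaves. The expected number of nodes of $t$ whose subtree is $\tau$ equals
$$\frac{(r-i+1)\,c_{r-i+1}}{c_r}=O\bigl(4^{-i}\,r^{3/2}(r-i+1)^{-1/2}\bigr). \tag{4}$$
A leaf at depth $H$ is described by its address and a forest of $H$ trees. By (3), the trees with $i$ leaves therefore have $O(H4^ii^{-3/2})$ such leaves altogether. So the sum in (S6) has expectation
$$O\Bigl(Hr^{3/2}\sum_{i=1}^r i^{-1}(r-i+1)^{-1/2}\Bigr)=O(Hn\ln n).$$
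Markov's inequality proves (S6).

For (S4), consider the branching process in which each node has zero or two children with equal probability. It produces $\tau$ with probability $2\cdot4^{-i}$. By (4), the expected number of subtrees of $t$ with a given property is at most $O(n^{3/2})$ times the probability of that property in the process.

Let $Z_j$ be the size of generation $j$. The offspring generating function sends $1+y$ to $1+y+y^2/2$. Iterating from $y=1/(4H)$ gives
$$\mathbb E\bigl(1+\tfrac1{4H}\bigr)^{Z_j}\le1+\tfrac1{2H}\qquad(j\le2H).$$
Hence $\Pr(Z_j>HL^2)=e^{-\Omega(L^2)}$. W.h.p., then, no node of $t$ has more than $HL^2$ descendants at any one distance $j\le2H$. A leaf is thus close to at most $(2H+1)^2HL^2$ leaves.

*Random exchanges.* The distribution of $t$ is unchanged if we exchange the children of each internal node independently with probability $1/2$. Fix a tree satisfying (S4) and the size bounds in (S1), and perform these exchanges. The letters along any one path become independent and uniform.

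Let $u\ne u'$ be nodes with $|u|\ge|u'|\ge L$, and let $u_j,u_j'$ be their $j$-th ancestors. If $u_j=u_j'$ for some $j\le L$, then at the least such $j$ the two addresses have different letters. Otherwise expose the exchanges at $u_j$ and $u_j'$ in the order $j=L,\dots,1$. The node $u_j$ differs from $u_j'$ and is deeper than every node exposed in earlier rounds. Each pair of letters therefore agrees with conditional probability $1/2$. The last $L$ letters agree with probability $2^{-L}\le n^{-3}$, and there are $O(n^2)$ pairs. Addresses in $s$ are shorter than $L$, so (S2) follows.

The word $\pi[L]$ contains a run of length $m$ with probability at most $2L\,2^{-m}\le2/L$. A uniform word of length $H$ misses a prescribed run of length $m$ with probability at most $(1-2^{-m})^{\lfloor H/m\rfloor}=o(1/n)$. This proves (S3).

Finally, deep leaves that are not close have independent suffixes of length $|g|$. The count in (S5) thus has variance at most $n^{1+o(1)}$, and Chebyshev's inequality applies. ∎

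### 4.3 The labels

In this subsection we fix a shape as in Lemma 4 and $\varepsilon\in(0,1)$, and assume
$$\frac{n}{3\ln n}\le k\le\frac{(2-\varepsilon)n}{\ln n}. \tag{5}$$
Put $\beta=1/(2-\varepsilon)>1/2$. Choose an integer $d\ge2$ and $\gamma\in(0,1/8)$ with
$$\beta(1-2^{-d})>\tfrac12+\gamma,$$
and put $K=\lceil1/\gamma\rceil$.

A variable with deep leaves ending in both letters offers two natural pivots. The following definitions single out the variables that may fail to do so.

**Definition 3.** Consider the labelling of $E_{n,k}$.

- A variable is *$j$-narrow* if all but at most $K$ of its deep leaves end in one and the same word of length $j$. It is *narrow* if it is $1$-narrow, and *wide* otherwise.
- Two distinct narrow variables *clash* if they label close leaves and at least one of them is $2$-narrow.
- A variable is *bad* if it is $d$-narrow or takes part in a clash. Otherwise it is *good*.
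- The set $R$ is the union of $\Delta(\ell)$ over the deep leaves $\ell$ with bad labels.
- A deep leaf labelled $v$ is *obstructed* if it lies in $R$ or is close to a leaf with a narrow label other than $v$.

Every $j$-narrow variable is narrow, and so is every bad variable.

**Lemma 5 (Typical labels).** Under (5), the following hold w.h.p.

- **(L1)** No shallow leaf has a narrow label.
- **(L2)** No narrow variable labels two close leaves.
- **(L3)** $|R|\le n^{1-\gamma}$.
- **(L4)** Every good variable has at most $K$ obstructed leaves.

*Proof.* The number of leaves with a given label is binomial with mean $O(\ln n)$. W.h.p. it is at most $L^2$ for every variable.

Fix $j$ and a word $g$ of length $j$. By (S5), the number of deep leaves labelled $v$ that do not end in $g$ is binomial with mean $(1-2^{-j}+o(1))n/k$. Thus $v$ is $j$-narrow with probability at most $n^{-\beta(1-2^{-j})+o(1)}$. By Markov's inequality, w.h.p. there are at most $n^{3/4}$ narrow variables. Likewise, the numbers of deep leaves with narrow, $2$-narrow, and $d$-narrow labels are w.h.p. at most
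$$n^{3/4},\qquad n^{5/8},\qquad n^{1/2-\gamma}, \tag{6}$$
respectively. The $n^{o(1)}$ shallow labels are independent of the deep ones, which gives (L1).

Divide the deep leaves into $2^d$ classes according to their last $d$ letters. Condition on the shallow labels and on the number of leaves of each variable in each class, and assume the bounds above. This determines which variables are $j$-narrow for $j\le d$.

Represent each deep occurrence of a variable by a *token* of the appropriate class. The labelling is now obtained by placing the tokens on the leaves through independent uniform bijections, one for each class. Each class has $\Theta(n)$ leaves. So, given the positions of any $o(n)$ tokens, a further token lands on a prescribed leaf with probability $O(1/n)$. By (S4), it lands close to a prescribed leaf with probability at most $n^{-1+o(1)}$.

There are at most $n^{3/4}L^2$ pairs of tokens belonging to the same narrow variable. This proves (L2).

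For (L3), fix a deep leaf $\ell$. By (6), its label is $d$-narrow with probability $O(n^{-1/2-\gamma})$. Suppose instead that its label clashes. Then some token $\theta_0$ lies on $\ell$, and a token $\theta$ of the same variable, possibly $\theta_0$ itself, is close to a token $\theta'$ of the other variable. There are at most $2n^{3/4+5/8}L^2$ choices of $(\theta_0,\theta,\theta')$. Placing the tokens in this order shows that each choice has probability at most $n^{-2+o(1)}$. The total is at most $n^{-5/8+o(1)}$.

Thus $\ell$ has a bad label with probability $O(n^{-1/2-\gamma})$. By (S6) and Markov's inequality, w.h.p.
$$|R|^{1/2}\le\sum_{\ell\text{ with a bad label}}|\Delta(\ell)|^{1/2}\le n^{1/2-\gamma/2}.$$

For (L4), fix a variable $v$ and place the tokens of all narrow variables other than $v$. Define $R_v$ in the same way as $R$, but ignoring $v$ and its clashes. The placed tokens determine $R_v$. We have $R_v\subseteq R$, with equality if $v$ is good.

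Let $X_v$ consist of $R_v$ and all leaves close to a placed token. If $v$ is good, its obstructed leaves lie in $X_v$. If (L3) holds, then $|X_v|\le2n^{1-\gamma}$. Given any placement with $|X_v|\le2n^{1-\gamma}$, the probability that more than $K$ tokens of $v$ land in $X_v$ is
$$O\bigl((L^2n^{-\gamma})^{K+1}\bigr)=o(1/n).$$
A union bound over $v$ completes the proof. ∎

## 5 Synthesis of a pivot presentation

We strengthen the coefficients of the law in two ways. The leaves of bad variables are annihilated by monomial relations. For good narrow variables, a common right factor is removed.

**Proposition 1 (Presentations for random laws).** Fix $\varepsilon\in(0,1)$ and let $1\le k\le(2-\varepsilon)n/\ln n$. W.h.p. there is a pivot presentation whose ideal contains all coefficients of $E_{n,k}$ and whose pivots all begin with $\pi[H]$.

*Proof.* Fix a shape as in Lemma 4 and take $T$ from (S2).

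Suppose first that $k<n/(3\ln n)$. By (S5), every variable has a deep leaf ending in $a$ and one ending in $b$, except with probability at most $2k\,n^{-3/2+o(1)}=o(1)$. Take the coefficients $P_v$ as relations, with two such leaves as pivots and with rank $0$. Conditions (P1) and (P2) are clear. In (P3), the word $u$ must be a proper prefix of $q$, because $q$ is a leaf belonging to a single relation. The inequality follows.

Now assume (5) and (L1)–(L4).

*Bad variables.* Let $\lambda$ be the letter with which $\pi$ does not begin. A leaf $\ell$ with a bad label is deep by (L1). By (S3), its last $H$ letters contain $\lambda^m$. Let $\kappa(\ell)$ be the prefix of $\ell$ that ends with one such occurrence. All leaves at or below $\kappa(\ell)$ lie in $R$. Since $|R|$ is smaller than the number of deep leaves, $\kappa(\ell)$ lies below $\pi$.

Take the prefix-minimal words among the $\kappa(\ell)$ as monomial relations of rank $0$. Delete from each $P_v$ every word that has one of them as a prefix, and call the result $P_v'$. Deleted words lie in the ideal of the monomial relations, and they are leaves in $R$. For a bad variable nothing remains. A good variable loses at most $K$ words by (L4), and it keeps all its unobstructed leaves.

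*Wide variables.* A wide variable $v$ is good and has more than $K$ deep leaves ending in each letter. Take $P_v'$ as a relation of rank $L$. Its pivots are two unobstructed leaves, one ending in each letter.

*Good narrow variables.* All words of $P_v'$ are deep leaves. They have no common suffix of length $d$, since otherwise $v$ would be $d$-narrow. In particular there are at least two of them. Write
$$P_v'=C_v\,g_v,$$
where $g_v$ is their longest common suffix, so that $|g_v|<d$. The set $C_v\subseteq T$ contains words ending in both letters. Take it as a two-pivot relation of rank $0$.

If $g_v=1$, any two words with different last letters serve as pivots. If $g_v\ne1$, we choose each pivot $q$ so that
$$\text{the leaf }qg_v\text{ is not close to any leaf with a narrow label.} \tag{7}$$
This is possible for the following reasons.

- If $v$ is $2$-narrow, all its leaves have this property, by (L2) and the absence of a clash.
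- If $v$ is not $2$-narrow, then $|g_v|=1$. By (L4), its unobstructed leaves cannot all end in the same two letters. So one ends in $ag_v$ and one in $bg_v$. By (L2), these leaves have the required property.

The ideal of the chosen relations contains every $P_v$. Every pivot has length at least $2H-d$ and begins with $\pi[H]$. In particular (P1) holds.

*Verification of (P2).* Let $\kappa$ be a monomial word. It is not a prefix of another monomial word, by minimality. It is not a prefix of a word in any $P_v'$ or $C_v$, by the deletion step.

Suppose that a nonempty proper suffix $p$ of $\kappa$ is a prefix of a pivot. By (1) we have $|p|<L$, so $p$ is a prefix of $\pi[L]$. It does not begin with $\lambda$, while $\kappa$ ends in $\lambda^m$. Hence $p$ contains $\lambda^m$, contrary to (S3).

*Verification of (P3).* Every word in a relation of rank $0$ lies at most $H$ edges above a leaf with a narrow label. This associated leaf is $\ell$ for $\kappa(\ell)$, and it is $ug_v$ for $u\in C_v$. Let $u\in B_i$ and $q\in Q_j$ be as in (P3).

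Suppose that $u$ is a proper prefix of $q$. The required inequality can fail only if $\rho_i=0$, $\rho_j=L$, and $|q|-|u|\le L$. Then $q$ is an unobstructed leaf of a wide variable within distance $L+H$ of a leaf with a narrow label. This is impossible.

Suppose instead that $q$ is a prefix of $u$. By (P2), $B_j$ is not monomial. If $q$ were a leaf, then $u=q$; but a deep leaf belongs to at most one relation, so $(i,u)=(j,q)$. Hence $B_j=C_v$ with $g_v\ne1$, and $\rho_j=0$.

If $\rho_i=0$, the leaf associated with $u$ is within distance $d+L+H\le2H$ of $qg_v$. These two leaves are distinct: their labels differ when $i\ne j$, and $ug_v\ne qg_v$ when $i=j$. This contradicts (7). Therefore $\rho_i=L$, and
$$|u|-\rho_i<|q|=|q|-\rho_j.\qquad∎$$

## 6 Collapse of the shorter side

Both collapse arguments use a *singleton*, meaning a leaf whose variable occurs nowhere else in the law.

**Lemma 6 (Singletons).** Fix the shape of $E_{n,k}$ and a set $X$ of leaves. Suppose that $k\ge n/\ln n$ and $|X|e^{-n/k}\to\infty$. Then $X$ contains a singleton w.h.p.

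*Proof.* A leaf is a singleton with probability $\eta=(1-1/k)^{N-1}=(1+o(1))e^{-n/k}$. Two given leaves are both singletons with probability $(1-1/k)(1-2/k)^{N-2}\le(1+o(1))\eta^2$. Apply Chebyshev's inequality. ∎

### 6.1 Finite models

The next proof uses the standard fact that a surjective self-map of a finite set is injective. The same fact underlies the finite-side arguments of [6,14].

**Proposition 2 (Finite collapse).** Let $s$ have height $h$ and no repeated variable. Suppose that $t$ has a node $w=w_1w_2$ with $|w_2|\ge h$ such that:

1. every occurrence in $t$ of a variable of $s$ lies below $w$;
2. the subtrees branching off the path $w_1$ include a single leaf on the left and a single leaf on the right;
3. some variable $z$ not in $s$ occurs exactly once in $t$.

Then $s$ is constant in every finite model of $s\simeq t$.

*Proof.* Let $M$ be a finite model and $J$ a minimal nonempty submagma. The set $J\diamond J$ is a submagma, so it equals $J$. Since $s$ has no repeated variable, it takes every value in $J$ under valuations in $J$.

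Fix values in $J$ for the variables outside $s$. By the first hypothesis, the value of $t$ is obtained from the value at $w$ by a fixed composition of left and right multiplications of $J$. By the law, this composition is surjective. Each factor is therefore bijective.

The two leaves in the second hypothesis can be given arbitrary values in $J$. Hence all left and right multiplications of $J$ are bijective. It follows that, on $J$, the value of $t$ depends injectively on $z$. But $s$ does not depend on $z$. So $J$ has one element, which we call $0$, and $0\diamond0=0$.

Let words act on $M$ by composing the maps $a(y)=y\diamond0$ and $b(y)=0\diamond y$. Let $I$ be the set of values of $s$ in $M$. Any word $g$ of length at least $h$ has a leaf address of $s$ as a prefix. Giving the other leaves of $s$ the value $0$ shows that $g(M)\subseteq I$. Giving all variables outside $s$ the value $0$ in the law shows that $I\subseteq w(M)$.

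By the second hypothesis, both letters occur in $w_1$. For either letter $\lambda$ we can thus write $w=f\lambda g$ with $|g|\ge h$. Both $g(M)$ and $\lambda g(M)$ are contained in $I$, and both have at least $|w(M)|\ge|I|$ elements. They therefore equal $I$, so $\lambda$ permutes $I$.

Finally, let $z$ range over $I$ and give every other variable the value $0$. The law says that the address of $z$ maps $I$ to $\{0\}$. This address permutes $I$, so $|I|=1$. ∎

### 6.2 Arbitrary models

**Proposition 3 (Collapse above the threshold).** Fix $\varepsilon>0$ and let $k\ge(2+\varepsilon)n/\ln n$. W.h.p. the side $s$ is constant in every model of $E_{n,k}$.

*Proof.* Fix an integer $h$. By Lemma 3, both $s$ and the first side tree $t_1$ of $t$ have at most $h$ leaves, except with probability $O(h^{-1/2})$. Since $h$ is arbitrary, it suffices to argue conditionally on this event. Assume $t=t_1\diamond t_2$; the other case is the mirror image.

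Choose $\delta$ with $1/(2+\varepsilon)<\delta<1/2$, and put $D=\lfloor n^\delta\rfloor$. W.h.p. the first $D$ side trees of $t$ have at most $D^2\ln n$ leaves, a number which is both $o(n)$ and $o(k)$. W.h.p., therefore, they contain no variable of $s$. Also $t_1$ has no repeated variable w.h.p.

Divide steps $2,\dots,D$ into blocks of $h+1$ steps. A block is *successful* if its first side tree is a leaf on the right and its other side trees are complete binary trees of height $h$. As long as the current subtree has at least $n/2$ leaves, Lemma 3 bounds the conditional probability of success below by a positive constant. So w.h.p. there are $\Omega(D)$ successful blocks. By Lemma 6, the first side leaf of one of them is w.h.p. a singleton $z$.

We have found a subterm $u\diamond z$ on the heavy path in which every node of $u$ of depth less than $h$ is internal. Hence $u$ is a substitution instance of $t_1$. Moreover, all occurrences in $t$ of variables of $s$ lie in $u$.

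Let $M$ be any model, and fix a value $y_0$ of $s$. The terms $s$ and $t_1$ have no common variable. The law therefore shows that $y_1\diamond y=y_0$ has a solution $y$ whenever $y_1$ is a value of $t_1$.

Fix all variables other than $z$ and those of $s$. For any valuation of the variables of $s$, we can choose $z$ so that $u\diamond z$ has value $y_0$. The value of $t$ is then independent of that valuation. By the law, so is the value of $s$. ∎

## 7 Classification of almost all laws

**Theorem 2 (Threshold).** Fix $\varepsilon\in(0,1)$ and let $k=k(n)\ge1$.

1. If $k\le(2-\varepsilon)n/\ln n$, then w.h.p. $E_{n,k}$ has a countably infinite linear model that satisfies no nontautological law of order at most $(\ln n)^4$. For any prescribed nontautological law $F_n$ of order at most $n$, this model also refutes $F_n$ w.h.p.
2. If $\ln n-n/k\to\infty$, then w.h.p. the shorter side of $E_{n,k}$ is constant in every finite model.
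3. If $k\ge(2+\varepsilon)n/\ln n$, then w.h.p. the shorter side is constant in every model.

In particular, condition on one side being a variable. Then $E_{n,k}$ is w.h.p. an Austin law when
$$(1+\varepsilon)\frac n{\ln n}\le k\le(2-\varepsilon)\frac n{\ln n},$$
and it is w.h.p. equivalent to $\mathrm{E2}$ when $k\ge(2+\varepsilon)n/\ln n$.

*Proof.* For the first part, take the pivot magma supplied by Proposition 1 and Theorem 1. Every word avoiding the factor $\pi[H]$ is normal. There are infinitely many such words, so the model is countably infinite. It refutes every nontautological law whose addresses avoid $\pi[H]$. This includes all those of order at most $(\ln n)^4<H$.

The law $F_n$ has at most $2n+2$ nodes. Its addresses therefore have at most $2n+2$ distinct factors of length $H$. Conditional on the size bounds in (S1), the random exchanges of Lemma 4 show that $\pi[H]$ is uniform. It is one of these factors with probability at most $(2n+2)2^{-H}=o(1)$.

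For the second part, we have $k\ge n/\ln n$ for large $n$. The shallow leaves thus have distinct labels w.h.p. By Lemma 6, some deep leaf is a singleton w.h.p. Together with (S1), this verifies the hypotheses of Proposition 2 with $w=\pi$ and $w_1=\pi[H]$.

The third part is Proposition 3. Finally, one side is a variable with probability $2c_{N-1}/c_N\to1/2$. Conditioning on this event preserves statements that hold w.h.p. ∎

We pass to the uniform distribution through Stam's urn model [13]. Let $b_N$ be the number of partitions of an $N$-element set, and choose an integer $U\ge1$ with
$$\Pr(U=k)=\frac{k^N}{\mathrm e\,k!\,b_N}.$$
Stam's theorem states that if $N$ objects receive independent uniform labels from $\{1,\dots,U\}$, then the resulting partition is uniform. Thus $E_n$ is distributed as $E_{n,U}$, up to renaming.

**Lemma 7 (Number of labels).** Put
$$k_1=\Bigl\lceil\frac{N}{\ln N-\frac12\ln\ln N}\Bigr\rceil,\qquad k_2=\Bigl\lceil\frac{3N}{2\ln N}\Bigr\rceil.$$
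Then $k_1<U\le k_2$ w.h.p.

*Proof.* The ratio
$$\frac{\Pr(U=k+1)}{\Pr(U=k)}=\frac{(1+1/k)^N}{k+1}$$
decreases in $k$. It equals $(1+o(1))\sqrt{\ln N}$ at $k_1$ and $N^{-1/3+o(1)}$ at $k_2$. Each of the two tails is therefore bounded by a geometric series whose sum tends to zero. ∎

**Theorem 3 (Half of all laws are Austin laws).** Let $E_n$ and $F_n$ be independent uniform laws of order $n$, up to renaming of variables. As $n\to\infty$:

1. $\Pr(E_n\text{ is an Austin law})\to1/2$ and $\Pr(E_n\models\mathrm{E2})\to0$;
2. w.h.p. the variety defined by $E_n$ is not generated by its finite members;
3. $\Pr(E_n\models F_n)\to0$, whereas $\liminf\Pr(E_n\models_{\rm fin}F_n)\ge9/16$.

*Proof.* Parts 1 and 2 of Theorem 2 apply to every sequence with $k_1\le k(n)\le k_2$. Their error probabilities therefore tend to zero uniformly over this range, and uniformly over the prescribed law in part 1. By Lemma 7, both conclusions hold w.h.p. for $E_n$.

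In particular, $E_n$ has a nontrivial model w.h.p. With probability tending to $1/2$, its shorter side is a variable, and in that case all its finite models are w.h.p. trivial. In the remaining case it holds in a two-element magma with constant multiplication. This proves the first statement.

Let $s'$ be a copy of $s$ in fresh variables. W.h.p. the law $s\simeq s'$ holds in every finite model of $E_n$. It is nontautological and w.h.p. has order less than $2L$, so it fails in the pivot magma. This proves the second statement.

The law $F_n$ is nontautological w.h.p. Conditioning on it gives $\Pr(E_n\models F_n)\to0$.

For the finite implication there are two disjoint contributions. With probability tending to $1/2$, all finite models of $E_n$ are trivial. With probability $2c_{N-2}/c_N\to1/8$, the side $s$ has exactly two leaves. In that case their labels are w.h.p. distinct, and multiplication is w.h.p. constant in every finite model. Such models satisfy $F_n$ whenever both of its sides are products, which has probability tending to $1/2$. The total is $\frac12+\frac18\cdot\frac12=\frac9{16}$. ∎

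## 8 Related work

**Austin laws and infinite models.** The subject goes back to Austin [2,3] and Kisielewicz [11]. The closest recent work is that of Zhao et al. [15], the ALPS benchmark [14], and the extraction of models from saturations [10]. These methods certify individual laws. The plan of finding a syntactic criterion with a well-founded ranking comes from [15], where it is proposed for trace-tree magmas. Theorem 1 carries out that plan for a different family of models. Linear magmas with noncommuting coefficients, analysed through Gröbner-type calculations, were already used by ETP [6].

**Rewriting and small cancellation.** Building a module on irreducible words is a classical technique associated with Bergman's diamond lemma [4]. That lemma uses fixed leading words and a compatible order. Here the leading word depends on what follows it, so Section 3 proves uniqueness and termination directly.

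Rigidity is a condition of small cancellation type. Atkarskaya, Kanel-Belov, Plotkin, and Rips developed a small cancellation theory for quotients of group algebras of free groups [1]. The generators are invertible in that setting, so it cannot accommodate the monomial relation imposed by a singleton variable.

**Random presentations.** Theorem 2 is analogous to Gromov's transition at density $1/2$ for random groups [9], and to the semigroup version of Blachar, Greenfeld, and Shideler [5]. Franklin, Ho, and Knight study limiting densities of presentations in general varieties [12]. Those works impose relations on fixed generators, whereas a law must hold under every substitution. We know of no earlier determination of the limiting density of Austin laws.

## 9 Limitations and future work

Theorems 2 and 3 are asymptotic, and our estimates take effect only at very large orders. They settle none of the remaining order-five cases. The proofs have not been formalized in a proof assistant.

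Theorem 1 gives a sufficient condition only. Since our models are linear, we also do not determine whether almost every law $x\simeq t$ has a finite trace-tree presentation.

Two ranges of $k$ remain open. We do not describe the transition when $k=(2+o(1))n/\ln n$. For $k\le(1-\varepsilon)n/\ln n$ we construct infinite models, but singletons are typically absent and our finite-side argument does not apply. It would be interesting to know whether a random law $x\simeq t$ in a large fixed number of variables usually has a nontrivial finite model. Finally, $9/16$ is only a lower bound for the density of finite implications.

## 10 Conclusion

A typical long magma law has an infinite linear model that satisfies no short nontautological identity. In all its finite models, however, its shorter side is constant. When that side is a variable, the law is an Austin law. Austin laws therefore make up asymptotically half of all laws, which is the largest density that the constant magmas allow.

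## References

1. Atkarskaya, A., Kanel-Belov, A., Plotkin, E., Rips, E.: Group-like small cancellation theory for rings. arXiv:2010.02836 (2020)
2. Austin, A.K.: A note on models of identities. Proc. Amer. Math. Soc. **16**, 522–523 (1965)
3. Austin, A.K.: Finite models for laws in two variables. Proc. Amer. Math. Soc. **17**, 1410–1412 (1966)
4. Bergman, G.M.: The diamond lemma for ring theory. Adv. Math. **29**, 178–218 (1978)
5. Blachar, G., Greenfeld, B., Shideler, M.: Random semigroups à la Gromov. arXiv:2610.39673 (2026)
6. Bolan, M., et al.: The Equational Theories Project: Advancing collaborative mathematical research at scale. arXiv:2512.07087 (2025)
7. Equational Theories Project: Order 5 Austin laws. Chapter of the project blueprint, https://teorth.github.io/equational_theories/
8. Flajolet, P., Sedgewick, R.: Analytic Combinatorics. Cambridge University Press (2009)
9. Gromov, M.: Asymptotic invariants of infinite groups. In: Geometric Group Theory, vol. 2. Cambridge University Press (1993)
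10. Janota, M., Rawson, M., Schulz, S.: Case study: Saturations as explicit models in equational theories. Preprint (2026)
11. Kisielewicz, A.: Austin identities. Algebra Universalis **38**, 324–328 (1997)
12. Franklin, J.N.Y., Ho, M.-C., Knight, J.: Free structures and limiting density. arXiv:2209.04069 (2022)
13. Stam, A.J.: Generation of a random partition of a finite set by an urn model. J. Combin. Theory Ser. A **35**, 231–240 (1983)
14. Xie, E., Ye, W., Zhang, A.: ALPS: Measuring valid creativity in large language models with mathematical construction. arXiv:2608.15979 (2026)
15. Zhao, J., Wu, B., Yang, T., Miao, X.: Trace-tree magmas: Proof-producing infinite countermodels and 28 new order-five Austin classifications. arXiv:2609.05690 (2026)
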